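\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\trim}{trim}
\DeclareMathOperator{\pen}{pen}

\title{Hardness and Algorithms for PCA with Outliers in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the time needed to solve principal component analysis (PCA) with outliers. Given $n$ points in $\R^d$, the task is to discard $k$ of them so that the rest are as close as possible, in sum of squared distances, to an $r$-dimensional subspace. Fomin, Golovach, Panolan and Simonov solved the problem in time $n^{O(d^2)}$ and ruled out time $n^{o(d)}$, leaving a quadratic gap in the exponent.

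We close this gap. The Exponential Time Hypothesis rules out time $f(d)\,n^{o(d^2)}$ for every function $f$. The Strong Exponential Time Hypothesis (SETH) rules out time $n^{r(d-r)-\delta}$ for every fixed $r$, $d$ and $\delta>0$. We also give an exact algorithm with runtime $\Ot(n^{r(d-r)+1})$. When outliers are charged a fixed penalty instead of being limited in number, the runtime is $\Ot(n^{r(d-r)})$, which matches the lower bound. Finally, we show that approximation has a different exponent. For fixed $\eps$, a $(1+\eps)$-approximation can be found in time $\Ot(n^r)$, and under SETH even a polynomial-factor approximation cannot be found in time $n^{r-\delta}$. Our lower bounds rest on an encoding of satisfiability by a constant number of rank-one linear forms.
\end{abstract}

\section{Introduction}
Principal component analysis summarizes a dataset by the low-dimensional subspace that fits it best. A single corrupted point can move this subspace arbitrarily far. The most direct remedy is to let the algorithm discard a given number of points and fit the rest. Once the discarded points are known, the problem is an eigenvalue computation, so the whole difficulty lies in choosing them.

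There are two natural ways to search for this choice. If the retained points lie exactly on an $r$-dimensional subspace, then $r$ of them span it, and there are about $n^r$ candidates. If they lie only near it, the optimal subspace need not pass through any input point. One can then search the manifold of all $r$-dimensional subspaces of $\R^d$, which has dimension $r(d-r)$. Fomin, Golovach, Panolan and Simonov~\cite{FGPS19} gave an $n^{O(d^2)}$-time algorithm of the second kind, and proved that time $f(d)\,n^{o(d)}$ is impossible under the Exponential Time Hypothesis. Their results leave open whether the exponent is linear or quadratic in $d$.

\subsection{Our Results}
Throughout, $1\le r<d$, and we write
\[ s=d-r,\qquad D=r(d-r). \]
For points $a_1,\ldots,a_n\in\Z^d$ and $S\subseteq[n]$, let $\phi(S)=\min_V\sum_{i\in S}\dist(a_i,V)^2$, where $V$ ranges over linear subspaces of dimension $r$. Equivalently, $\phi(S)$ is the sum of the $s$ smallest eigenvalues of $C_S=\sum_{i\in S}a_ia_i^T$. We consider two forms of the problem.

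\begin{problem}[PCA with Outliers]\label{prob:budget}
Given $a_1,\ldots,a_n\in\Z^d$, the rank $r$, and an integer $0\le k<n$, find a set $S$ with $|S|=n-k$ that minimizes $\phi(S)$.
\end{problem}

\begin{problem}[Penalized PCA with Outliers]\label{prob:pen}
Given $a_1,\ldots,a_n\in\Z^d$, the rank $r$, and an integer $\tau>0$, find a set $S$ that minimizes $\phi(S)+\tau(n-|S|)$.
\end{problem}

An $\alpha$-approximation is a feasible set whose value is at most $\alpha$ times the optimum. Input numbers have at most $L$ bits. The notation $\Ot$ treats $d$ as fixed and hides factors polynomial in $L$ and $\log n$. All our lower bounds hold for $L=O(\log n)$.

We use the randomized forms of two standard hypotheses~\cite{IP01}. The Exponential Time Hypothesis (ETH) states that for some $c>0$, 3-SAT on $v$ variables cannot be solved in time $O(2^{cv})$. The Strong Exponential Time Hypothesis (SETH) states that for every $\delta>0$ there is a $q$ such that $q$-SAT cannot be solved in time $O(2^{(1-\delta)v})$.

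Our first result is that the quadratic exponent is necessary.

\begin{theorem}\label{thm:eth}
Assume ETH, and let $f$ be any function. Neither Problem~\ref{prob:budget} nor Problem~\ref{prob:pen} can be solved in time $f(d)\,n^{o(d^2)}$. Neither has a $(1+\eps)$-approximation algorithm with runtime $f(d)\,(n/\eps)^{o(d^2)}$.
\end{theorem}

Under SETH, each of the $D$ degrees of freedom of the subspace costs a full factor of $n$.

\begin{theorem}\label{thm:seth}
Assume SETH. Fix $r$ and $d$ with $D\ge2$, and fix $\delta>0$. Neither Problem~\ref{prob:budget} nor Problem~\ref{prob:pen} can be solved, or approximated within a factor $1+n^{-6}$, in time $O(n^{r(d-r)-\delta})$.
\end{theorem}

The following algorithms show how close this is to the truth.

\begin{theorem}\label{thm:exact}
There are randomized algorithms that, with probability at least $0.99$, solve Problem~\ref{prob:budget} exactly in time $\Ot(n^{r(d-r)+1})$ and Problem~\ref{prob:pen} exactly in time $\Ot(n^{r(d-r)})$.
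\end{theorem}

Under SETH, the optimal exponent is therefore exactly $D$ for the penalized problem. For Problem~\ref{prob:budget} it lies between $D$ and $D+1$, and we do not remove this additive gap of one.

We also determine the optimal exponent for approximation.

\begin{theorem}\label{thm:approx}
For $\eps\in(0,1/2)$, there is a deterministic $(1+\eps)$-approximation algorithm for Problem~\ref{prob:budget} with runtime $\Ot(n^r\eps^{-O(d^2)})$.
\end{theorem}

\begin{theorem}\label{thm:approxhard}
Assume SETH. Fix $2\le r<d$ and $c,\delta>0$. Problem~\ref{prob:budget} cannot be approximated within a factor $n^c$ in time $O(n^{r-\delta})$.
\end{theorem}

By Theorem~\ref{thm:eth}, the exponent of $1/\eps$ in Theorem~\ref{thm:approx} cannot be reduced to $o(d^2)$. The separation between exact and approximate solutions appears already for one principal component. There a $1.01$-approximation takes nearly linear time, while an exact solution takes time $n^{d-1-o(1)}$ under SETH. Table~\ref{tab:summary} summarizes the bounds.

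\begin{table}[htb]
\centering
\begin{tabular}{l|c|c}\hline
Task & Lower bound (SETH) & Upper bound\\\hline
Exact, $k$ outliers & $r(d-r)$ & $r(d-r)+1$\\
Exact, penalty $\tau$ & $r(d-r)$ & $r(d-r)$\\
Any constant factor above $1$, $k$ outliers & $r$ & $r$\\\hline
\end{tabular}
\caption{The exponent of $n$ in the runtime, for fixed $r$ and $d$.}
\label{tab:summary}
\end{table}

To prove the lower bounds, we view a subspace as the graph of a matrix $W\in\R^{s\times r}$, and store about $\log_2 n$ Boolean variables in each entry of $W$. The obstacle is that the data can test $W$ only in limited ways. Our gadget tests whether a \emph{rank-one} form $p^TWx$ lies in a given set of integers, and its size is proportional to the size of that set. A table indexed by just two entries of $W$ would already have about $n^2$ elements, while a clause may involve many entries.

We get around this by leaving a small fraction of the digits of each entry blank. Suitable rank-one forms add shifted copies of the entries. If the blank positions are chosen well, then for every clause there is a bounded shift that places each digit read by the clause opposite blanks in all the other entries. The clause can then be checked from one integer that is barely longer than a single entry.

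\subsection{Prior Works}
\paragraph{PCA with outliers.}
The closest work is~\cite{FGPS19}. Its lower bound applies even to constant-factor approximation. Theorem~\ref{thm:approx} shows that no reduction with this property can give a quadratic exponent. Its algorithm enumerates the cells of an arrangement of algebraic surfaces, and our exact algorithm refines that approach. Lauer~\cite{Lau18} gave exact algorithms for saturated losses, such as the one in Problem~\ref{prob:pen}, that are polynomial in $n$ for fixed $d$. Dahiya, Fomin, Panolan and Simonov~\cite{DFPS21} gave parameterized and approximation algorithms for Problem~\ref{prob:budget}. Their approximation scheme allows large $d$, but its exponent of $n$ grows with $1/\eps$.

\paragraph{Robust subspace recovery.}
When $d$ is part of the input, finding a subspace that contains many points is NP-hard~\cite{Kha95}. Hardt and Moitra~\cite{HM13} gave algorithms for points in general position, together with hardness based on small set expansion. Bhaskara and Kumar~\cite{BK18} gave bicriteria algorithms, which relax the rank and the number of outliers. See~\cite{GSSV25,LZ26} for recent work on recovery. Our results make no assumption on the data and relax neither the rank nor the number of outliers.

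\paragraph{Trimmed regression and related techniques.}
For least trimmed squares regression in fixed dimension, Mount et al.~\cite{MNPSW14} gave algorithms and conditional lower bounds with exponents linear in the dimension. Price, Silwal and Zhou~\cite{PSZ22} proved fine-grained hardness in terms of the number of discarded rows. As they do, we repeat a constraint often enough that it cannot be discarded. Splitting Boolean variables into blocks~\cite{PW10} and packing vectors into integers without carries~\cite{ALW14} are standard in fine-grained reductions. The fact that rescaling turns orthogonal regression into ordinary regression is classical~\cite{PS02}.

\section{Hardness of Approximation}
We first develop the encoding used in all our lower bounds, and then prove Theorem~\ref{thm:approxhard}. In this section and the next, constants may depend on $r$, $d$, the clause width $q$ and an accuracy parameter $\beta$, but not on the number of variables $v$.

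\subsection{Encoding Satisfiability by Rank-One Tables}
\begin{problem}[Rank-One Tables]\label{prob:tables}
For each $j\in[K]$ we are given nonzero vectors $p_j\in\Z^s$ and $x_j\in\Z^r$, and a nonempty set $T_j\subseteq\{0,\ldots,N\}$. The pairs $(p_j,x_j)$ include all pairs $(e_a,e_b)$ of coordinate vectors. Decide whether some $W\in\R^{s\times r}$ satisfies $p_j^TWx_j\in T_j$ for all $j$.
\end{problem}

Every solution has entries in $\{0,\ldots,N\}$. The next lemma supplies the blank positions.

\begin{lemma}\label{lem:blank}
Let $m\ge1$ and $\eta\in(0,1)$. For every sufficiently large prime $P$, there is a set $Z\subseteq\Z_P$ with $|Z|\le\eta P$ and the following property. For any collection of at most $m$ nonconstant affine maps from $\Z_P$ to itself, some $t\in\Z_P$ is sent into $Z$ by all of them.
\end{lemma}
\begin{proof}
Include each element in $Z$ independently with probability $\eta/2$. By Markov's inequality, $|Z|\le\eta P$ with probability at least $1/2$.

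Fix $m$ maps, allowing repetitions, and let $A_t$ be the set of their values at $t$. Each map is a bijection, so each element lies in $A_t$ for at most $m$ values of $t$. Hence each $A_t$ meets $A_{t'}$ for at most $m^2$ values of $t'$, and we can greedily choose at least $P/m^2$ pairwise disjoint sets $A_t$. The probability that none of them is contained in $Z$ is at most $\exp(-(\eta/2)^mP/m^2)$. There are at most $P^{2m}$ choices of maps, so for large $P$ the property fails with probability less than $1/2$.
\end{proof}

\begin{lemma}\label{lem:encode}
Fix $r,s,q\ge1$ and $\beta\in(0,1]$, and let $D=rs$. Given a $q$-CNF formula on $v$ variables, we can either determine that it is unsatisfiable or construct an equivalent instance of Problem~\ref{prob:tables} with
\[ 2^{v/D}\le N=O\big(2^{(1+\beta)v/D}\big). \]
The number $K$ and the entries of all $p_j$ and $x_j$ are $O(1)$, and some $T_j$ has at least $2^{v/D}$ elements. If $s=1$, then every $p_j$ equals $1$. The construction takes time $N\cdot\mathrm{poly}(v)$.
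\end{lemma}
\begin{proof}
Put $\eta=\beta/3$. Take a prime $P>D$ and a set $Z$ from Lemma~\ref{lem:blank} with $m=qD$. They have constant size and can be found by exhaustive search. Choose an integer $h\ge1$ with $\log_2D\le\eta h$, and set
\[ B=D\,2^h,\qquad \ell=P\left\lceil\frac{v}{(1-\eta)PhD}\right\rceil,\qquad N=B^{\ell+PD}. \]

We first describe the entries of $W$. Call a position $i$ \emph{blank} if $i\bmod P\in Z$. A \emph{codeword} is an integer $\sum_{i=0}^{\ell-1}z_iB^i$ whose digits satisfy $0\le z_i<2^h$, with $z_i=0$ at every blank position. At least $(1-\eta)\ell$ positions are not blank, so a codeword has at least $v/D$ free bits. For each pair $(e_a,e_b)$, we let the table be the set of all codewords. The $D$ entries of $W$ then have at least $v$ free bits in total, and we assign a different one to each variable.

Next we describe the forms that check clauses. Number the entries as $W_0,\ldots,W_{D-1}$, giving entry $(a,b)$ the index $(a-1)r+(b-1)$. For $t\in\{0,\ldots,P-1\}$, let
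\[ p^{(t)}=\big(B^{tr(a-1)}\big)_{a\in[s]},\qquad x^{(t)}=\big(B^{t(b-1)}\big)_{b\in[r]}. \]
Then
\[ y_t:=(p^{(t)})^TWx^{(t)}=\sum_{g=0}^{D-1}B^{tg}W_g. \]
If all entries are codewords, this addition has no carries in base $B$, because $D$ digits below $2^h$ sum to less than $B$. So $0\le y_t\le N$, and digit $i$ of $y_t$ is the sum over $g$ of digit $i-tg$ of $W_g$. Here digits outside positions $0,\ldots,\ell-1$ are zero.

Consider a clause whose $j$th variable is stored in digit $i_j$ of entry $g_j$. By Lemma~\ref{lem:blank}, there is a $t$ such that
\[ \big(i_j+t(g_j-g)\big)\bmod P\in Z\qquad\text{for all $j$ and all $g\ne g_j$.} \]
Indeed, these are at most $qD$ affine maps of $t$, and they are nonconstant because $P>D$. For this $t$, digit $i_j+tg_j$ of $y_t$ equals digit $i_j$ of $W_{g_j}$, since every other entry contributes zero there. Thus all variables of the clause can be read from known positions of $y_t$. We assign the clause to this $t$.

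The table of the pair $(p^{(t)},x^{(t)})$ consists of the integers in $\{0,\ldots,N\}$ for which every clause assigned to $t$ reads as true. A matrix of codewords satisfies these $P$ tables exactly when the assignment it stores satisfies the formula. If some table is empty, we report that the formula is unsatisfiable.

It remains to bound the size. We have $K=D+P$ and
\[ \frac vD\le\log_2N\le(\ell+PD)(1+\eta)h\le\frac{1+\eta}{1-\eta}\cdot\frac vD+O(1)\le(1+\beta)\frac vD+O(1). \]
Each table is built by testing the $N+1$ possible values.
\end{proof}

Integrality gives these instances a constant gap.

\begin{lemma}\label{lem:gap}
There is a constant $\gamma\in(0,1]$ such that, for every NO instance from Lemma~\ref{lem:encode} and every real matrix $W$,
\[ \sum_{j=1}^K\frac{\dist(p_j^TWx_j,T_j)^2}{\|p_j\|^2}\ge\gamma. \]
\end{lemma}
\begin{proof}
Suppose the sum is less than $\gamma$. The pairs $(e_a,e_b)$ show that every entry of $W$ is within $\sqrt\gamma$ of an integer. Let $W'$ be the rounded matrix. Since $p_j$ and $x_j$ are bounded, each $p_j^TW'x_j$ is an integer within $O(\sqrt\gamma)$ of $T_j$. For small enough $\gamma$ this distance is below $1$, so $W'$ is a solution.
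\end{proof}

\subsection{Hardness of Approximation for PCA with Outliers}
Let $\trim_k(V)$ be the sum of the $n-k$ smallest values of $\dist(a_i,V)^2$, and let
\[ \pen_\tau(V)=\sum_{i=1}^n\min\{\dist(a_i,V)^2,\tau\}. \]
The optima of Problems~\ref{prob:budget} and~\ref{prob:pen} are the minima of these two functions over $r$-dimensional subspaces. We write points of $\R^d$ as pairs $(x,y)\in\R^r\times\R^s$. The following lemma compares distances with regression residuals.

\begin{lemma}\label{lem:tilt}
Let $V$ have dimension $r$, and suppose that $\sum_{b=1}^r\dist((e_b,0),V)^2\le\alpha<1$. For every $\Lambda>0$ there is a matrix $W\in\R^{s\times r}$ such that, for all $x$ and $y$,
\[ \dist((\Lambda x,y),V)^2\ge(1-\alpha)\|y-Wx\|^2. \]
\end{lemma}
\begin{proof}
Let the rows of $[A_1\ A_2]$ be an orthonormal basis of $V^\perp$, where $A_2$ is $s\times s$. The hypothesis says that $\|A_1\|_F^2\le\alpha$. Hence $A_2A_2^T=I-A_1A_1^T\succeq(1-\alpha)I$, and all singular values of $A_2$ are at least $\sqrt{1-\alpha}$. For $W=-\Lambda A_2^{-1}A_1$, the distance equals $\|\Lambda A_1x+A_2y\|=\|A_2(y-Wx)\|$.
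\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approxhard}]
We may assume that $\delta\le1$. Given a $q$-CNF formula, apply Lemma~\ref{lem:encode} to $1\times r$ matrices, with $\beta=\delta/(2r)$. The unknown is a row vector $w$, and the constraints are $wx_j\in T_j$. Let $k=\sum_j|T_j|-K$, and let $\Lambda$ be a large integer. The instance has two kinds of points:
\begin{itemize}
\item a \emph{table point} $(\Lambda x_j,te_1)$ for each $j\in[K]$ and $t\in T_j$;
\item $k+1$ copies of the \emph{anchor} $(2re_b,0)$ for each $b\in[r]$.
\end{itemize}
Thus $2^{v/r}\le n=O(N)$.

Suppose that $w$ is a solution. The subspace $V=\{(\Lambda x,(wx)e_1):x\in\R^r\}$ contains one point from each table. Discard the other $k$ table points. Each anchor is within $2rN/\Lambda$ of $V$, so $\trim_k(V)=O(N^3/\Lambda^2)$.

Now suppose that there is no solution, and that $\trim_k(V)<\gamma/8$ for some $V$. At least one copy of each anchor is retained, so Lemma~\ref{lem:tilt} applies with $\alpha=1/2$. Let $w$ be the first row of the resulting matrix. Over the retained table points, the values $(t-wx_j)^2$ sum to less than $\gamma/4$. In particular, each retained point has $|t-wx_j|<1/2$, so at most one point of each table is retained. But at least $K$ table points are retained, and hence exactly one from each table. This gives $\sum_j\dist(wx_j,T_j)^2<\gamma$, contradicting Lemma~\ref{lem:gap}.

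Choose $\Lambda=\mathrm{poly}(N)$ so that $n^c$ times the bound in the YES case is below $\gamma/16$. Given an $n^c$-approximation $S$, we decide satisfiability by evaluating $\phi(S)$. An algorithm with runtime $O(n^{r-\delta})$ would therefore solve $q$-SAT in time
\[ N^{r-\delta}\,\mathrm{poly}(v)\le2^{(1+\beta)(1-\delta/r)v}\,\mathrm{poly}(v)\le2^{(1-\delta/(2r))v}\,\mathrm{poly}(v). \]
The saving in the exponent does not depend on $q$, which contradicts SETH.
\end{proof}

\section{Fine-Grained Hardness of Exact Solutions}
The previous reduction used only one row of $W$. To use all $D$ entries, we must test a single form $p^TWx$, although the residual of a point depends on the whole vector $Wx$. We do so with pairs of distant points, of which the subspace retains the nearer one. We first put the tables into a form that such pairs can express.

\begin{lemma}\label{lem:dc}
From an instance produced by Lemma~\ref{lem:encode}, we can construct a function
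\[ F(W)=\sum_{j=1}^K\|Wx_j-y_j\|^2-\sum_{i=1}^k|u_i^TWz_i-c_i|+\kappa, \]
where the $u_i$ are unit vectors, $k=O(N)$, $\|y_j\|=O(N)$, $\|z_i\|=O(N)$, $|c_i|=O(N^2)$ and $0\le\kappa=O(N^2)$, with the following properties.
\begin{itemize}
\item (Completeness) Every solution $W$ has $F(W)=0$ and $\sum_i\|Wz_i-c_iu_i\|^2=O(N^4)$.
\item (Soundness) If there is no solution, then $F(W)\ge\gamma$ for all real $W$.
\end{itemize}
\end{lemma}
\begin{proof}
Extend each $p_j$ to an orthogonal basis $p_{j1}=p_j,p_{j2},\ldots,p_{js}$ of $\R^s$ consisting of bounded integer vectors. Put $T_{j1}=T_j$. For $a\ge2$, put $T_{ja}=\{-N',\ldots,N'\}$, where $N'=O(N)$ bounds $|p_{ja}^TWx_j|$ for all $W$ with entries in $[0,N]$. Define
\[ F(W)=\sum_{j=1}^K\sum_{a=1}^s\frac{\dist(p_{ja}^TWx_j,T_{ja})^2}{\|p_{ja}\|^2}. \]
This function vanishes at every solution, and soundness follows from Lemma~\ref{lem:gap}.

For a set $T=\{t_0<\cdots<t_m\}$ with $\mu=(t_0+t_m)/2$, we have
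\begin{equation}\label{eq:dist}
\dist(z,T)^2=(z-\mu)^2-\sum_{i=1}^m(t_i-t_{i-1})\left|z-\frac{t_{i-1}+t_i}{2}\right|+\frac{(t_m-t_0)^2}{4}.
\end{equation}
To verify this, note that both sides are continuous. On the interval where $t_i$ is the nearest element of $T$, the right side has derivative
\[ 2z-(t_0+t_m)-(t_i-t_0)+(t_m-t_i)=2(z-t_i), \]
as does the left side. For $z\ge t_m$, the sum telescopes and both sides equal $(z-t_m)^2$.

Apply~\eqref{eq:dist} to every term of $F$, and let $\mu_{ja}$ be the value of $\mu$ for $T_{ja}$. By orthogonality, the quadratic terms for a fixed $j$ sum to $\|Wx_j-y_j\|^2$, where $y_j=\sum_a\mu_{ja}p_{ja}/\|p_{ja}\|^2$. The constant terms sum to $\kappa$. Two consecutive elements of $T_{ja}$, with difference $g$ and midpoint $t$, contribute $-|u^TWz-c|$, where
\[ u=\frac{p_{ja}}{\|p_{ja}\|},\qquad z=\frac{g\,x_j}{\|p_{ja}\|},\qquad c=\frac{g\,t}{\|p_{ja}\|^2}. \]
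The differences $g$ are positive integers with total sum $O(N)$, which gives the stated bounds. At a solution, $\|Wz-cu\|=O(gN)$, so the squares of these norms sum to $O(N^4)$.
\end{proof}

\begin{theorem}\label{thm:reduction}
Fix $r$, $d$, $q$ and $\beta\in(0,1]$. For large $v$, satisfiability of a $q$-CNF formula on $v$ variables reduces to finding a $(1+n^{-6})$-approximation for one instance of Problem~\ref{prob:budget}, with
\[ n=O\big(2^{(1+\beta)v/D}\big)\qquad\text{and}\qquad L=O(\log n). \]
The reduction takes time $n\cdot\mathrm{poly}(v)$. The same holds for Problem~\ref{prob:pen}.
\end{theorem}
\begin{proof}
Take $F$ from Lemma~\ref{lem:dc}. The outlier budget is the number $k$ of absolute values in $F$. Choose a large integer constant $C_1$ and then a larger one $C_2$, and set
\[ R=C_1N^4,\qquad\Lambda=C_2N^5,\qquad M=2k+N,\qquad\tau=R^2,\qquad\theta=kR^2-2R\kappa. \]
The data points are $(\Lambda x,y)$, where $(x,y)$ ranges over:
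\begin{itemize}
\item the \emph{pair} $(z_i,(c_i+R)u_i)$ and $(z_i,(c_i-R)u_i)$, for each $i\in[k]$;
\item $M$ copies of the \emph{anchor} $\sqrt{2R/M}\,(x_j,y_j)$, for each $j\in[K]$.
\end{itemize}
Thus $N\le n=O(N)$. We round the points to integers at the end of the proof.

The \emph{residual} of a point under $W$ is $\|y-Wx\|^2$. The residuals of all anchor copies sum to $2R\sum_j\|Wx_j-y_j\|^2$. Writing $\lambda_i=u_i^TWz_i-c_i$, the two residuals of pair $i$ are
\begin{equation}\label{eq:pair}
R^2\mp2R\lambda_i+\|Wz_i-c_iu_i\|^2.
\end{equation}

\emph{Completeness.} Let $W$ be a solution, and let $V=\{(\Lambda x,Wx):x\in\R^r\}$. The squared distance of each point from $V$ is at most its residual. Discard from each pair the point with the larger residual. By~\eqref{eq:pair} and Lemma~\ref{lem:dc}, for large enough $C_1$,
\begin{equation}\label{eq:yes}
\trim_k(V)\le\theta+2R\,F(W)+O(N^4)\le\theta+\tfrac12\gamma R.
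\end{equation}

\emph{Soundness.} Suppose that there is no solution. Put $H=k\tau+\theta+2\gamma R$, and note that $H\le(2k+1)R^2\le M\tau$. We first claim that every $W$ satisfies
\begin{equation}\label{eq:reg}
\sum_{(x,y)}\min\{\|y-Wx\|^2,\tau\}\ge H.
\end{equation}
If some anchor has residual above $\tau$, its $M$ copies alone give this bound. Otherwise, no anchor residual is truncated. By~\eqref{eq:pair}, one residual of pair $i$ is at least $\tau$, and the other is at least $\tau-2R|\lambda_i|$. The left side of~\eqref{eq:reg} is then at least
\[ 2k\tau-2R\sum_i|\lambda_i|+2R\sum_j\|Wx_j-y_j\|^2=k\tau+\theta+2R\,F(W)\ge H. \]

Now let $V$ be any $r$-dimensional subspace. If some anchor is farther than $R$ from $V$, then $\pen_\tau(V)\ge M\tau\ge H$. Otherwise, for each $b\in[r]$ take a $j$ with $x_j=e_b$. The corresponding anchor gives
\[ \dist((e_b,0),V)\le\frac{\sqrt{MR/2}+\|y_j\|}{\Lambda}=\frac{O(N^{5/2})}{\Lambda}. \]
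Since $MR=O(N^5)$, for large enough $C_2$ we may apply Lemma~\ref{lem:tilt} with $\alpha=\gamma/(2MR)$. Together with~\eqref{eq:reg}, it gives $\pen_\tau(V)\ge(1-\alpha)H\ge H-\gamma R/2$. So in both cases,
\begin{equation}\label{eq:no}
\pen_\tau(V)\ge k\tau+\theta+\tfrac32\gamma R.
\end{equation}

\emph{The gap.} Every $V$ satisfies $\pen_\tau(V)\le\trim_k(V)+k\tau$. By~\eqref{eq:yes} and~\eqref{eq:no}, the two quantities
\[ \min_V\trim_k(V)\qquad\text{and}\qquad\min_V\pen_\tau(V)-k\tau \]
are both at most $\theta+\gamma R/2$ in the YES case, and both at least $\theta+3\gamma R/2$ in the NO case.

All points have norm $O(N^7)$. Rounding their coordinates to multiples of $1/Q$ therefore changes either objective by $O(N^8/Q)$, uniformly in $V$. This is at most $\gamma R/4$ for a suitable integer $Q=O(N^4)$. After rounding, the YES and NO thresholds of each problem differ by $\gamma R/2$, and both are at most $M\tau$. Their ratio is thus $1+\Omega(N^{-5})$, which exceeds $1+2n^{-6}$ for large $v$. Finally, multiply the points by $Q$ and $\tau$ by $Q^2$ to obtain integers of $O(\log n)$ bits. Evaluating the objective of a $(1+n^{-6})$-approximation now decides satisfiability.
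\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:seth}]
We may assume that $\delta\le1$. Apply Theorem~\ref{thm:reduction} with $\beta=\delta/(2D)$. An algorithm with runtime $O(n^{D-\delta})$ would solve $q$-SAT in time $2^{(1-\delta/(2D))v}\,\mathrm{poly}(v)$ for every $q$, contradicting SETH.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eth}]
Either kind of algorithm gives a $(1+n^{-6})$-approximation in time $f(d)\,n^{g(d)}$ for some $g$ with $1\le g(d)=o(d^2)$. Apply Theorem~\ref{thm:reduction} with $q=3$, $\beta=1$ and $r=\lfloor d/2\rfloor$, so that $D\ge(d^2-1)/4$. For each fixed $d$, this solves 3-SAT in time $2^{2g(d)v/D}\,\mathrm{poly}(v)$. Since $g(d)/D\to0$, this contradicts ETH.
\end{proof}

\section{Upper Bounds}
In this section, constants may depend on $d$. Let $U=2+\sum_i\|a_i\|^2+n\tau$, taking $\tau=0$ for Problem~\ref{prob:budget}. Then $\log U=O(L+\log n)$. We will need to know that distinct objective values are not too close.

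\begin{lemma}\label{lem:sep}
Any two distinct numbers of the form $\phi(S)+j\tau$, with $S\subseteq[n]$ and $j\in\{0,\ldots,n\}$, differ by at least $U^{-4^d}$.
\end{lemma}
\begin{proof}
The sums of $s$ of the $d$ eigenvalues of the integer matrix $C_S$ are the roots of a monic integer polynomial of degree at most $2^d$. So $\phi(S)+j\tau$ is an algebraic integer with at most $2^d$ conjugates, all in $[0,U]$. A nonzero difference of two such numbers is an algebraic integer with at most $4^d$ conjugates, each of absolute value at most $U$. The product of these conjugates is a nonzero integer, which gives the bound.
\end{proof}

\subsection{Exact Algorithms}
We use the following standard facts from real algebraic geometry. A semialgebraic set has \emph{bounded complexity} if it is defined by a first-order formula with a bounded number of variables and of polynomials, all of bounded degree.

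\begin{fact}[\cite{BPR06}]\label{fact:rag}
For semialgebraic sets of bounded complexity with rational coefficients, the following operations take time polynomial in the bit length and have outputs of bounded complexity: quantifier elimination, cylindrical algebraic decomposition, and finding a point in each connected component. Signs of polynomials at the resulting points, and comparisons between their coordinates, can also be computed in polynomial time.

Moreover, consider a semialgebraic map on a set of dimension $E$. Its image has dimension at most $E$. The set of points whose fiber has dimension at least $2$ is semialgebraic, and is either empty or of dimension at most $E-2$.
\end{fact}

Fix a real algebraic set $X$ of dimension $E\ge1$, defined over the rationals. Let $g_1,\ldots,g_n$ be affine functions on its ambient space, and write $X_I=\{z\in X:g_i(z)=0\text{ for all }i\in I\}$. We call the functions \emph{generic} if $X_I$ is empty whenever $|I|=E+1$, and has dimension at most $1$ whenever $|I|=E-1$. A point $z\in X$ \emph{realizes} $S\subseteq[n]$ if $g_i(z)\le0$ for $i\in S$ and $g_i(z)\ge0$ for $i\notin S$.

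\begin{algorithm}[htb]
\caption{Listing the realizable sets}\label{alg:sweep}
\begin{algorithmic}[1]
\State \textbf{Input:} Generic affine functions $g_1,\ldots,g_n$ on $X$, and points $a_1,\ldots,a_n$
\For{each $I\subseteq[n]$ with $|I|<E-1$}
\State Visit one point in each connected component of $X_I$
\EndFor
\For{each $I\subseteq[n]$ with $|I|=E-1$}
\State Split $X_I$ into $O(1)$ points and arcs, and visit the points
\State Cut each arc into pieces on which all signs are constant, and visit them in order
\EndFor
\State At each visit, output $(|S|,C_S)$ for every set $S$ realized there
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:sweep}
For generic functions with rational coefficients of $\Ot(1)$ bits, Algorithm~\ref{alg:sweep} outputs $(|S|,C_S)$ for every realizable set $S$, in time $\Ot(n^E)$.
\end{lemma}
\begin{proof}
We first prove correctness, by a standard argument about sign conditions~\cite{BPR06}. Let $Y\subseteq X$ be the closed, nonempty set of points that realize $S$. Choose $z\in Y$ at which as many $g_i$ as possible vanish, and let $I$ be the set of their indices. If $|I|\ge E-1$, then $z$ lies in one of the sets treated in the second loop, and its sign vector is visited. Otherwise, by maximality, no further $g_i$ vanishes anywhere on $Y\cap X_I$. So $Y\cap X_I$ is both open and closed in $X_I$. It contains a connected component of $X_I$, and hence a point visited in the first loop.

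We now bound the runtime. By genericity, at most $E$ functions vanish at any point, so each visit has at most $2^E$ outputs. They can be computed in time $\Ot(1)$ from the list of vanishing functions, the number of negative functions, and the matrix $\sum_{i:g_i<0}a_ia_i^T$. Computing these data from scratch takes time $\Ot(n)$. We do so at the $O(n^{E-1})$ individual points and at the first piece of each arc.

In the second loop, we split $X_I$ by a cylindrical decomposition. Each arc then projects homeomorphically onto an interval of a coordinate axis. For each $i$, quantifier elimination divides this interval into $O(1)$ points and subintervals on which $g_i$ has constant sign. We sort the $O(n)$ endpoints and sweep through them, updating the data only for functions whose sign changes. This takes time $\Ot(n)$ for each of the $O(n^{E-1})$ arcs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
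Let $\mathcal G$ be the set of orthogonal projection matrices of rank $s$. It is a compact real algebraic set of dimension $D$. If $\Pi\in\mathcal G$ projects onto $V^\perp$, then $\dist(a_i,V)^2=a_i^T\Pi a_i$, which is linear in $\Pi$.

Draw $\xi_1,\ldots,\xi_n$ independently and uniformly from $Cn^{D+2}$ equally spaced values in $[0,U^{-4^d}/(2n)]$, where $C$ is a large constant. For Problem~\ref{prob:budget}, take
\[ X=\mathcal G\times\R,\qquad E=D+1,\qquad g_i(\Pi,t)=a_i^T\Pi a_i+\xi_i-t. \]
For Problem~\ref{prob:pen}, take $X=\mathcal G$, $E=D$ and $g_i(\Pi)=a_i^T\Pi a_i+\xi_i-\tau$.

These functions are generic with probability at least $0.99$. Indeed, fix $I$ of size $E+1$ or $E-1$. By Fact~\ref{fact:rag}, the offsets $(\xi_i)_{i\in I}$ that violate the condition on $X_I$ form a semialgebraic set of bounded complexity with empty interior. Such a set lies in the zero set of a nonzero polynomial of bounded degree. By the Schwartz--Zippel lemma, it has probability $O(1/(Cn^{D+2}))$. A union bound over the $O(n^{D+2})$ sets $I$ proves the claim.

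We run Algorithm~\ref{alg:sweep}, compute $\phi(S)$ from each output $C_S$, and keep the best feasible output. The set itself is recovered by repeating the corresponding visit. The runtime is $\Ot(n^E)$.

To see that this set is optimal, perturb the objective by charging an extra $\xi_i$ for each retained point $i$. Let $(S,\Pi)$ minimize the perturbed objective. For Problem~\ref{prob:budget}, the set $S$ consists of $n-k$ indices with the smallest values of $a_i^T\Pi a_i+\xi_i$, so it is realized by $(\Pi,t)$ for some $t$. For Problem~\ref{prob:pen}, it is realized by $\Pi$. In both cases $S$ is listed. Its true value exceeds the optimum by at most $\sum_i\xi_i<U^{-4^d}$, so it is optimal by Lemma~\ref{lem:sep}.
\end{proof}

\subsection{Approximation Algorithm}
Volume sampling shows that some $r$ of the retained points span an $(r+1)$-approximate subspace~\cite{DRVW06}. We show that $r$ points also give a $(1+\eps)$-approximation if each is allowed to move on a small grid.

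\begin{lemma}\label{lem:pool}
In time $\Ot(n\eps^{-O(d)})$, we can construct a pool of $\Ot(n\eps^{-d/2})$ rational vectors such that some $r$ linearly independent members span a subspace $V'$ with $\trim_k(V')\le(1+\eps)\OPT$.
\end{lemma}
\begin{proof}
The pool contains the coordinate vectors and all vectors $\lambda a_i-g$ of the following form. The scalar $\lambda$ is a power of two in $[1,4\sqrt n]$. For some power of two $\zeta\in[U^{-4^d},2U]$, the vector $g$ lies in the ball of radius $5\zeta$ and on the grid $c'\zeta\,\Z^d$. Here $c'$ is a power of two in $[c\sqrt\eps/2,c\sqrt\eps]$, and $c>0$ is a small constant. It suffices to find at most $r$ pool vectors with a good span, since we can extend their span by coordinate vectors.

Let $S$ be an optimal set. If $\OPT=0$, then at most $r$ input points span all the points of $S$, and they belong to the pool. So assume that $\OPT>0$. Let $V$ be spanned by $r$ top eigenvectors of $C_S$. For $i\in S$, write $a_i=b_i+f_i$ with $b_i\in V$ and $f_i\perp V$. Then
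\[ \sum_{i\in S}\|f_i\|^2=\OPT\qquad\text{and}\qquad\sum_{i\in S}f_ib_i^T=0. \]
The operator $G=\sum_{i\in S}b_ib_i^T$ is positive definite on $V$, because $C_S$ has rank greater than $r$. Put $w_i=G^{-1/2}b_i$, so that $\sum_{i\in S}w_iw_i^T$ is the identity on $V$.

Call $i\in S$ \emph{good} if $\|w_i\|^2\ge1/(4n)$ and $\|f_i\|^2\le4\,\OPT\,\|w_i\|^2$. The other indices contribute at most $1/2$ to $\sum_i\|w_i\|^2=r$. For a unit vector $u\in V$, the good indices therefore contribute at least $1/2$ to $\sum_i\langle u,w_i\rangle^2=1$. So some good $i$ has $\langle u,w_i\rangle^2\ge\|w_i\|^2/(2r)$. Apply this $r$ times, each time with $u$ orthogonal to the vectors already chosen, to obtain good indices $i_1,\ldots,i_r$.

Let $\lambda_j$ be the power of two with $1\le\lambda_j\|w_{i_j}\|<2$. It lies in $[1,4\sqrt n]$. In an orthonormal basis of $V$, let $\Omega$ be the matrix with columns $\lambda_jw_{i_j}$. Its columns have norm at most $2$, and $|\det\Omega|\ge(2r)^{-r/2}$ by the choice of the indices. Hence $\|\Omega^{-1}\|_F=O(1)$.

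Let $A$ be the $d\times r$ matrix with columns $\lambda_jb_{i_j}$, and put $h_i=\Omega^{-1}w_i$. Then
\[ b_i=Ah_i,\qquad\sum_{i\in S}\|h_i\|^2=\|\Omega^{-1}\|_F^2=O(1),\qquad\sum_{i\in S}f_ih_i^T=0. \]
The last identity holds because $h_i$ is a fixed linear function of $b_i$.

Column $j$ of $A$ equals $\lambda_ja_{i_j}-\lambda_jf_{i_j}$, and $\|\lambda_jf_{i_j}\|\le4\sqrt{\OPT}$. By Lemma~\ref{lem:sep}, some scale $\zeta$ lies in $[\sqrt{\OPT},2\sqrt{\OPT}]$. So there is a matrix $\Delta$ with $\|\Delta\|_F^2=O(c^2\eps\,\OPT)$ such that all columns of $A+\Delta$ lie in the pool. On the points of $S$, their span has cost at most
\[ \sum_{i\in S}\|a_i-(A+\Delta)h_i\|^2=\sum_{i\in S}\|f_i-\Delta h_i\|^2=\OPT+\sum_{i\in S}\|\Delta h_i\|^2\le(1+\eps)\OPT, \]
provided that $c$ is small enough.
\end{proof}

Evaluating each candidate directly would cost an extra factor of $n$. We avoid this by a simple form of approximate range counting, in the sense of Arya and Mount~\cite{AM00}.

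\begin{lemma}\label{lem:line}
Given $n$ points in $\R^d$ with $b$-bit rational coordinates, we can build a data structure in time $n\cdot\mathrm{poly}(b,\log n,1/\eps)$ with the following guarantee. For any nonzero $b$-bit rational vector $z$, it estimates the sum of the $n-k$ smallest squared distances to the line $\R z$ within a factor $1+O(\eps)$. A query takes time $\mathrm{poly}(b,\log n)\,\eps^{-O(d^2)}$.
\end{lemma}
\begin{proof}
All nonzero norms and distances lie in $[2^{-b'},2^{b'}]$ for some $b'=O(b)$. For $a\ne0$, put $\psi(a)=aa^T/\|a\|^2$. Then
\[ \dist(a,\R z)=\|a\|\cdot\|\psi(a)-\psi(z)\|_F/\sqrt2. \]
Group the nonzero points by norm into ranges $[\nu,(1+\eps)\nu)$. Let $\sigma$ range over the powers of $1+\eps$ from below $2^{-b'}/4$ to above $2^{b'}$. For each group and each $\sigma$, put $\rho=\sqrt2\,\sigma/\nu$. Place the matrices $\psi(a)$ of the group in a grid whose cells have diameter between $\eps\rho/2$ and $\eps\rho$, and store the counts of the nonempty cells in a search tree.

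On query $z$, add up the counts of the $\eps^{-O(d^2)}$ cells that meet the ball of radius $\rho$ around $\psi(z)$. Summing over groups and adding the number of zero points gives a count $m(\sigma)$ with
\[ \#\{a:\dist(a,\R z)\le\sigma\}\le m(\sigma)\le\#\{a:\dist(a,\R z)\le(1+\eps)^2\sigma\}. \]
Let $\delta_j$ be the $j$th smallest distance, and let $\sigma_j$ be the least scale with $m(\sigma_j)\ge j$. This is the smallest scale exactly when $\delta_j=0$, and in that case we replace $\sigma_j$ by $0$. In all cases, $(1+\eps)^{-2}\delta_j\le\sigma_j\le(1+\eps)\delta_j$. We return $\sum_{j\le n-k}\sigma_j^2$, which is determined by the $O(b/\eps)$ counts $m(\sigma)$.
\end{proof}

\begin{algorithm}[htb]
\caption{Approximate PCA with outliers}\label{alg:approx}
\begin{algorithmic}[1]
\State \textbf{Input:} Points $a_1,\ldots,a_n$, rank $r$, budget $k$, accuracy $\eps$
\State Build the pool of Lemma~\ref{lem:p
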